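# Sharp Query Bounds for Local Search in Word-level Adversarial Textual Attack

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu, Lu, Chen and Tang attack text classifiers by local search over word substitutions. For $n$ positions with $k$ substitutes each, they bound the cost of reaching an $\epsilon$-local optimum of a $[0,1]$-valued objective by $O(nk/\epsilon)$ queries. We determine how far any randomized algorithm can improve this, in the worst case over objectives, as $n\to\infty$ and $\epsilon\to0$.

If a move changes one word, the optimal number of queries is $(\frac12+o(1))nk/\epsilon$ as long as this is $o(\sqrt{nk(k+1)^n})$. For smaller $\epsilon$ it has the order of that square root. Their pseudocode also allows exchanges between two positions. With these moves, and $\log(1/\epsilon)=o(n)$, the optimum is
$$\left(\tfrac12+o(1)\right)k\max_{0\le r\le\min\{n,1/\epsilon\}}r(n-r)(1/\epsilon-r),$$
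so no algorithm meets the stated bound.

For polynomially small $\epsilon$ we also bound the number of rounds of batched queries. In particular, polynomial batches need $\Omega(1/\epsilon)$ rounds even for monotone submodular objectives, provided that $k\ge2$ and $\epsilon\le c/(n\log_k^2(nk))$ for a small constant $c$.

## I. Introduction

Text classifiers can often be misled by replacing a few words of their input. A word-level attack first lists substitutes for each word, and then searches for a combination that maximizes a score, such as the probability of a wrong label [2], [3]. In the black-box setting every score costs one query to the model. The number of queries is therefore a basic measure of an attack.

Liu *et al.* [1] cast this search as set maximization under a partition matroid. Their algorithm, LS, repeatedly applies the best insertion, deletion or exchange. Their approximation bound uses only the fact that the result is a local optimum, and they report that the objectives met in practice are almost never submodular. To bound the cost, they accept only gains larger than $\epsilon$ and state a total of $O(|V|/\epsilon)$ queries, where $V$ is the set of all substitutes.

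This bound leaves three questions. First, an algorithm need not follow improving moves. It may sample, restart or test many changes at once, and this might be much faster when the objective has only about $1/\epsilon$ distinguishable values. Second, exchange has two meanings in [1]. The worked example exchanges substitutes of the same word, while the pseudocode and the definition of a local optimum allow substitutes of different words. Third, models evaluate queries in batches, so the number of sequential rounds also matters.

We answer these questions in the worst case, for large $n$ and small $\epsilon$, with $k$ substitutes at each of $n$ positions.

- With one-word moves, the count $|V|/\epsilon$ can be halved and cannot be reduced further, as long as $1/\epsilon=o(\sqrt{(k+1)^n/|V|})$. Beyond this range we determine the order of the complexity, including at $\epsilon=0$ (Theorem 1).
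- With exchanges between positions and $\log(1/\epsilon)=o(n)$, we again find the leading constant. The complexity exceeds $|V|/\epsilon$ by a factor of order $\min\{n,1/\epsilon\}$ (Theorem 2).
- For one-word moves and polynomially small $\epsilon$, the $1/\epsilon$ rounds of LS are asymptotically optimal among algorithms with batches of size $o(|V|^2)$. Larger polynomial batches save only a constant factor (Theorem 3).
- For $k\geq2$ and polynomially small $\epsilon\le c/(n\log_k^2|V|)$, monotone submodular objectives still need $\Omega(1/\epsilon)$ rounds of polynomial size (Theorem 4).

Section II reviews earlier work. Section III formulates the problem, gives the algorithm, and states and proves the bounds. Section IV discusses what remains open.

## II. Related Work

The query complexity of *exact* local search has a long history. Aldous [4] showed that sampling followed by ascent takes $O(\sqrt{N\Delta})$ queries on a graph with $N$ vertices and maximum degree $\Delta$. He also introduced lower bounds based on a hidden random walk. Aaronson [5] improved the lower bound for the hypercube, and Zhang [6] proved the tight bound $\Theta(\sqrt n\,2^{n/2})$. Theorem 1(b) extends Zhang's result from $k=1$ to every $k$. The general lower bounds in terms of diameter, congestion or mixing time [7]–[9] do not exceed the order of $\sqrt N$. Exact local search in rounds is studied in [10], [11].

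These works do not restrict the number of values of the objective. Their usual hard instance, which is also our starting point, increases along a hidden walk and elsewhere slopes towards the start of that walk. The slope alone uses as many values as the diameter, which is too many when $1/\epsilon<n$. We instead start independent walks from all points of a sparse covering set. We then show that, when $1/\epsilon$ is large, almost every step of a walk costs half a neighborhood on average. We know of no earlier determination of the leading constant in this problem. A continuous counterpart is the optimality, up to constants, of gradient descent for finding stationary points [12].

For submodular objectives, Babaioff, Dobzinski and Oren [13] proved an exponential query bound for exact local optima of allocations. Buchbinder and Feldman [14] accelerate local search by weakening the optimality condition, so our bounds do not apply to their method. For monotone submodular maximization under a matroid, a $(1-1/e-\delta)$-approximation takes only polylogarithmically many rounds for fixed $\delta$ [15]. Theorem 4 thus separates approximate local optimality from approximation exponentially in the number of rounds. Its proof borrows two familiar devices: hidden sets that must be found in order [16], and perturbing a uniform matroid on its bases [17].

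## III. Methods

### A. Problem Formulation

Let $V$ be the disjoint union of blocks $B_1,\dots,B_n$, each of size $k\ge1$. A set $S\subseteq V$ is *feasible* if $|S\cap B_i|\le1$ for all $i$. Thus $|V|=nk$, and there are $N=(k+1)^n$ feasible sets. The objective $f$ maps feasible sets to $[0,1]$, and a query returns one value of $f$.

A *one-word move* changes $S\cap B_i$ for a single position $i$ and keeps $S$ feasible. Every feasible set has exactly $|V|$ such moves. They form the Hamming graph on $\{0,\dots,k\}^n$.

A *cross exchange* deletes an element of $S$ and inserts an element at a different, empty position. A set of size $r$ has $r(n-r)k$ cross exchanges. The *full neighborhood* consists of both kinds of moves. It is the neighborhood in Algorithm 1 and Definition 3 of [1].

**Definition 1.** A feasible set $S$ is an *$\epsilon$-local optimum* if $f(S')\le f(S)+\epsilon$ for every neighbor $S'$.

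Let $Q_{\rm word}$ be the least query budget with which a randomized algorithm finds an $\epsilon$-local optimum for one-word moves, with probability at least $2/3$ for every $f$. Define $Q_{\rm full}$ in the same way for the full neighborhood. Let $T(m)$ be the corresponding number of rounds for one-word moves, where a round consists of at most $m$ queries submitted together.

We write
$$L=1/\epsilon,\qquad M=\max_{0\le r\le\min\{n,L\}}r(n-r)(L-r),$$
with $r$ real. The maximizer $r^*$ satisfies $1/r^*=1/(n-r^*)+1/(L-r^*)$. Hence
$$\tfrac13\min\{n,L\}\le r^*\le\tfrac12\min\{n,L\},\qquad M=\Theta(nL\min\{n,L\}).\tag{1}$$
Asymptotic statements refer to any sequence of parameters with $n\to\infty$ and $L\to\infty$. The value of $k$ may vary arbitrarily.

### B. The Randomized Local Search Algorithm

The upper bounds come from the familiar first-improvement rule, with cheap moves tried first. Call a move *improving* if it gains more than $\epsilon$.

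**Algorithm 1.**

1. Set $S\leftarrow\varnothing$.
2. Scan the one-word moves in uniformly random order. At the first improving move, apply it and restart Step 2.
3. (Full neighborhood only.) Scan the cross exchanges in uniformly random order. At the first improving move, apply it and go to Step 2.
4. Return $S$.

**Lemma 1.** *With probability $1-o(1)$, Algorithm 1 uses at most $(\frac12+o(1))|V|L$ queries for one-word moves, and at most $(\frac12+o(1))kM$ queries for the full neighborhood.*

*Proof.* Call a scan successful if its list contains an improving move. There are fewer than $L$ successful scans. Given the past, a successful scan of a list of length $\Delta_i$ has expected cost at most $(\Delta_i+1)/2$ and variance at most $\Delta_i^2$.

Suppose that the successful scans of one kind always satisfy $\sum_i\Delta_i\le K$ and $\Delta_i=O(K/L)$, where $K/L\to\infty$. Their total cost is then at most $(K+L)/2$ plus a martingale of variance $O(K^2/L)$. By Chebyshev's inequality it is at most $(\frac12+o(1))K$ with probability $1-o(1)$.

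For one-word moves take $K=|V|L$. The final scan adds only $|V|$ queries.

For the full neighborhood, all one-word scans together cost $O(|V|L)=o(kM)$. Since $|S|\le\min\{n,L\}$, every list of cross exchanges has length $O(kM/L)$ by (1). Among the successful cross scans, let the longest list occur at size $r$. The run contains at least $r$ insertions, and hence at most $L-r$ successful cross scans. Their lengths sum to at most $kr(n-r)(L-r)\le kM$, so we may take $K=kM$. ∎

### C. Query and Round Bounds

**Theorem 1.**

*(a) If $1/\epsilon=o(\sqrt{N/|V|})$, then $Q_{\rm word}=(\frac12+o(1))|V|/\epsilon$.*

*(b) If $1/\epsilon=\Omega(\sqrt{N/|V|})$, or if $\epsilon=0$, then $Q_{\rm word}=\Theta(\sqrt{N|V|})$.*

**Theorem 2.** *If $\log(1/\epsilon)=o(n)$, then $Q_{\rm full}=(\frac12+o(1))kM$.*

We have $M\sim nL^2/4$ when $L=o(n)$, and $M\sim n^2L/4$ when $n=o(L)$. Together with (1), this gives the following.

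**Corollary 1.** *Let $\log(1/\epsilon)=o(n)$. No algorithm finds an $\epsilon$-local optimum for the full neighborhood with $O(|V|/\epsilon)$ queries. Moreover,*
$$Q_{\rm full}\sim\frac{|V|}{8\epsilon^2}\ \text{ if } n\epsilon\to\infty,\qquad Q_{\rm full}\sim\frac{n|V|}{8\epsilon}\ \text{ if } n\epsilon\to0.$$

**Theorem 3.** *Fix an integer $j\ge1$. If $1/\epsilon\le|V|^{O(1)}$ and $(|V|+1)^j\le m=o(|V|^{j+1})$, then $T(m)=(1+o(1))/(j\epsilon)$.*

Recall that a function on $2^V$ is *monotone* if its marginal gains are nonnegative, and *submodular* if they do not increase as the set grows.

**Theorem 4.** *For every integer $a\ge2$ there is $c>0$ such that the following holds for all large $n$, all $k\ge2$, and*
$$|V|^{-a}\le\epsilon\le\frac{c}{n\log_k^2|V|}.$$
*Suppose that an algorithm finds an $\epsilon$-local optimum for one-word moves, with probability at least $2/3$, for every monotone submodular $f:2^V\to[0,1]$. It may query arbitrary subsets of $V$. If it makes at most $|V|^a$ queries per round, it needs $\Omega(1/\epsilon)$ rounds. In any case it needs $\Omega(|V|/\epsilon)$ queries. The implied constants depend only on $a$.*

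LS with one-word moves matches both bounds of Theorem 4. The lower bounds of Theorems 3 and 4 also hold for the full neighborhood, since it contains the one-word moves.

### D. Proof of Theorems 1–3

We first bound the speed at which any algorithm can follow a hidden sequence of sets (Lemma 2). We then construct suitable random walks (Lemma 3) and combine many of them into an objective with few values (Lemma 4).

**Lemma 2.** *Let $H_0,\dots,H_\ell$ be random subsets of a finite set, adapted to a filtration $(\mathcal F_t)$. A query $u$ returns $\max\{t:u\in H_t\}$, or $-1$ if there is no such $t$. Let $q_s(m)$ be numbers such that*
$$\Pr[H_{t+s}\cap W\neq\varnothing\mid\mathcal F_t]\le q_s(m)$$
*for all $t\le\ell-s$ and all sets $W$ with $|W|\le m$. Let $0<\delta<\frac12$.*

*(a) Suppose that $D$ is a positive integer and $q_1(m)\le m/D$ for all $m$. Put $\sigma=\sum_{s=2}^\ell s\,q_s(D)$. A deterministic algorithm with at most $(\frac12-\delta)D\ell$ queries receives the answer $\ell$ with probability at most $e^{-\delta^2\ell/2}+2\sigma/\delta$.*

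*(b) For integers $j,m\ge1$ put $\sigma=\sum_{s=j+1}^\ell s\,q_s(m)$. A deterministic algorithm with at most $(1-\delta)\ell/j$ rounds of $m$ queries receives the answer $\ell$ with probability at most $\sigma/\delta$.*

*Proof.* Prolong the algorithm with dummy queries so that it never stops. Divide the run into phases, and keep an integer *head*, initially $0$.

In (a), a phase with head $t$ ends at the first answer larger than $t$, or after $D$ queries if there is none. In (b), a phase is one round. At the end of a phase, the head becomes the maximum of $t+1$ and the largest answer in that phase. Between phases, the head is therefore at least every answer received so far.

For $t<\ell$, consider the run whose answers are computed from $H_0,\dots,H_t$ alone. Its head takes the value $t$. Let $W_t$ be the list of queries in its phase with head $t$. This list is $\mathcal F_t$-measurable. It has $D$ entries in (a), and at most $m$ in (b).

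If the head of the true run takes the value $t$, all earlier true answers were at most $t$. The two runs then agree up to that moment, and the next true phase queries a prefix of $W_t$.

Put $j=1$ in (a), and define
$$J=\sum_{t<\ell}\ \sum_{j<s\le\ell-t}s\,\mathbf 1[H_{t+s}\cap W_t\ne\varnothing].$$
Then $\mathbb EJ\le\ell\sigma$. The phases that advance the head by more than $j$ advance it by at most $J$ in total.

In (b), the answer $\ell$ therefore requires $J\ge\delta\ell$, and Markov's inequality finishes the proof.

In (a), let $Y_t$ be the position of the first entry of $W_t$ that lies in $H_{t+1}$, or $D$ if there is none. This is defined for every $t<\ell$, and
$$\mathbb E[Y_t\mid\mathcal F_t]\ge\sum_{m=0}^{D-1}(1-m/D)\ge D/2.$$
By the Azuma–Hoeffding inequality, $\sum_tY_t>\frac12(1-\delta)D\ell$ except with probability $e^{-\delta^2\ell/2}$. Also $J<\delta\ell/2$ except with probability $2\sigma/\delta$.

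A true phase that moves the head from $t$ to $t+1$ has exactly $Y_t$ queries. Such a phase occurs for all but at most $J$ values of $t$. Outside the two exceptional events, reaching head $\ell$ thus takes at least $\sum_tY_t-DJ>(\frac12-\delta)D\ell$ queries. ∎

Put $p_s=(s!)^2D^{-s}$.

**Definition 2.** A *$(D,w)$-walk* on a graph gives, for each vertex $x$, a random walk $x=X_0^x,X_1^x,\dots$ along edges, not necessarily Markov. For all $x,u,t$ it must satisfy
$$\Pr[X^x_{t+s}=u\mid X^x_0,\dots,X^x_t]\le p_s\quad(1\le s\le w),\tag{2}$$
$$\Pr[X_t^x=u]=\Pr[X_t^u=x].\tag{3}$$

For $s>w$, conditioning on the first $t+s-w$ steps bounds the left side of (2) by $p_w$.

For an integer $r\le n/2$, let $G_r$ be the graph of the full neighborhood on the feasible sets with $r\le|S|\le n-r$. It is connected with diameter at most $2n$, since one can first adjust the size and then exchange elements.

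**Lemma 3.** *For $w<n$, the Hamming graph has a $(D,w)$-walk with $D=(n-w)k$. For $w<r$, the graph $G_r$ has a $(D,w)$-walk with $D=(r-w)(n-r-w)k$.*

*Proof.* In the Hamming graph use one-word moves, and in $G_r$ use cross exchanges. At each step, choose uniformly among the moves that touch no position touched in the previous $w-1$ steps.

After $t$ steps put $y=\min\{t,w-1\}$. In the Hamming graph there are exactly $(n-y)k$ choices. In $G_r$, starting from size $i$, there are exactly $(i-y)(n-i-y)k$ choices. Both numbers are at least $D$.

Any $s\le w$ consecutive moves touch distinct positions. Their endpoints therefore determine the changes at all positions. These changes can be arranged into a sequence of moves in at most $(s!)^2$ ways, which proves (2).

The reverse of an admissible walk is admissible. It has the same probability, because the numbers of choices depend only on $t$ and $i$. This proves (3). ∎

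Call a function $g$ from the vertices of a graph to $\{0,\dots,\Lambda\}$ a *staircase of height $\Lambda$* if every vertex with $g<\Lambda$ has a neighbor of larger value. Vertices with $g=\Lambda$ are *top* vertices.

We use the following construction. Let $\mathcal C$ be a fixed set of vertices such that every vertex is within distance $d$ of $\mathcal C$. Take a walk $X^x_0,\dots,X^x_\ell$ from each $x\in\mathcal C$. Let $\tau(u)$ be the largest time at which one of these walks visits $u$, or $-1$ if none does. Set
$$g(u)=\begin{cases}d+\tau(u),&\tau(u)\ge0,\\ d-\operatorname{dist}(u,\mathcal C),&\tau(u)=-1.\end{cases}\tag{4}$$
This is a staircase of height $d+\ell$. Off the walks one improves by moving towards $\mathcal C$, and on them by taking the next step of a walk that attains $\tau(u)$. A query to $g$ can be answered with one query to $\tau$.

**Lemma 4.** *For every integer $a\ge1$ and every $\delta\in(0,\frac12)$ there is $n_0$ with the following property. Put $w=30a$, and let $D\ge n_0$ and $n_0\le\ell\le D^a$ be integers. Let $G$ be a connected graph of maximum degree at most $D^2$ that has a $(D,w)$-walk.*

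*Then $G$ has a random staircase of height $\ell+4w$ on which a deterministic algorithm queries a top vertex with probability at most $1/10$, provided that it makes either*

*(a) at most $(\frac12-\delta)D\ell$ queries, or*

*(b) at most $(1-\delta)\ell/j$ rounds of $m\le D^{j+1}/n_0$ queries, where $1\le j\le a$.*

*Proof.* Let $\mathcal C$ be a maximal set of vertices with pairwise distances greater than $4w$. Use (4) with $d=4w$ and independent walks. The algorithm makes at most $Q=D^{2a+1}$ queries.

A ball of radius $w$ contains at most one point of $\mathcal C$. Hence, for $t\ge w$, using (3) and then (2) on the last $w$ steps gives
$$\sum_{x\in\mathcal C}\Pr[X_t^x=u]=\Pr[X_t^u\in\mathcal C]\le p_w.\tag{5}$$

Lemma 2 does not apply directly, since walks may crowd together somewhere in the graph. We remove the crowded walks and then show that the algorithm does not notice.

*The pruned oracle.* Put $\rho=3a+1$. Call the walk from $x$ *alive at time $t$* if
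$$\operatorname{dist}(X^x_{t'},X^y_{t'})>2\rho\quad\text{for all }t'\le t\text{ and all }y\in\mathcal C\setminus\{x\}.$$
Let $H_t$ be the set of time-$t$ locations of the walks alive at time $t$. Let $\mathcal F_t$ be generated by all walks up to time $t$.

At most one walk alive at time $t$ is then within distance $\rho$ of a given vertex $u$. So $\Pr[u\in H_{t+s}\mid\mathcal F_t]\le p_s$ for $1\le s\le\rho$. For $s>\rho$, conditioning on $\mathcal F_{t+s-\rho}$ gives the bound $p_\rho$. We may therefore take $q_s(m)=m\,p_{\min\{s,\rho\}}$ in Lemma 2.

Since $\ell^2D^{-\rho}\le D^{-a-1}$, we obtain $\sigma=O_a(1/D)$ in case (a) and $\sigma=O_a(m/D^{j+1})$ in case (b). For large $n_0$, the oracle defined by the sets $H_t$ gives the answer $\ell$ with probability at most $1/20$.

*The lazy oracle.* This third oracle keeps a set of *active* walks, initially empty. Given a query $u$, it first activates the walk whose start is within distance $w$ of $u$, if there is one. It then computes $\tau(u)$ from the active walks only. The queries of one round are processed in a fixed order.

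At every moment of the lazy run, conditionally on the history and the active walks, the inactive walks are independent and have their original laws. We bound the probabilities of two bad events in this run.

The first is that a query lies on a walk that is inactive when the query is answered. Such a visit occurs at a time $t>w$. By (5), this event has probability at most $Q\ell p_w$.

The second is that some activated walk is not alive at time $\ell$. Up to time $w$, all walks are more than $2w\ge2\rho$ apart. A ball of radius $2\rho$ has at most $D^{4\rho+2}$ vertices. Consider a walk at the moment of its activation, and fix $t>w$.

- By (2), at time $t$ it is within distance $2\rho$ of a previously active walk with probability at most $QD^{4\rho+2}p_w$.
- By (5), at time $t$ it is within distance $2\rho$ of some other, inactive walk with probability at most $D^{4\rho+2}p_w$.

Summing over activations and times, the two bad events have total probability at most
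$$3Q^2\ell D^{4\rho+2}p_w\le3(w!)^2D^{17a+8-30a}\le1/20$$
for large $n_0$.

If neither event occurs, every walk through a queried vertex is active and is never pruned. The true, pruned and lazy oracles then give the same answers, so the three runs coincide. The lemma follows. ∎

We now prove the theorems. In every lower bound we let the algorithm query its output, which costs one more query or round. By averaging over its coins, it suffices to treat deterministic algorithms on a random objective.

*Proof of Theorem 1.* The upper bound in (a) is Lemma 1. The upper bound in (b) is Aldous's [4]. Sample $\lceil\sqrt{N|V|}\rceil$ feasible sets and ascend from the best one. With probability at least $1-e^{-2}$, it is among the best $\lceil2\sqrt{N/|V|}\rceil$ sets, and the ascent costs $O(\sqrt{N|V|})$ queries.

For the lower bounds, let $g$ be a staircase of height $\Lambda<L$ on the Hamming graph. Every $\epsilon$-local optimum of $f=g/\Lambda$ is a top vertex. Fix $\delta\in(0,\frac12)$.

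If $L\le n^2$, apply Lemmas 3 and 4(a) with $a=3$ and $\ell=\lceil L\rceil-1-4w$. Here $D\sim|V|$ and $\ell\sim L$. So $(\frac12-\delta-o(1))|V|L$ queries are necessary.

If $L>n^2$, use (4) with $d=n$ and a single simple random walk from a fixed vertex. We apply Lemma 2(a) with $H_t=\{X_t\}$ and $D=|V|$, and must bound $\sigma$.

The transition matrix $P$ is diagonalized by the characters of $\mathbb Z_{k+1}^n$. The eigenvalue of a uniformly random character is $\lambda=\frac1n\sum_iZ_i$. Here the $Z_i$ are independent, equal to $1$ with probability $1/(k+1)$ and to $-1/k$ otherwise. Consequently
$$P^s(x,y)\le\mathbb E|\lambda|^s,\qquad\sum_yP^2(x,y)^2=\mathbb E\lambda^4.$$

We have $\mathbb EZ_i=0$, $\mathbb EZ_i^2=1/k$ and $|Z_i|\le1$. For fixed $h$, only $O(n^h)$ terms in the expansion of $(\sum_iZ_i)^{2h}$ have nonzero mean. Each such mean is at most $1/k$ in absolute value. Thus $\mathbb E\lambda^{2h}=O(n^{1-h}/D)$.

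By Cauchy–Schwarz, $\mathbb E|\lambda|^3=O(n^{-1/2}/D)$, and we may take $q_2(D)=\sqrt{D\,\mathbb E\lambda^4}=O(n^{-1/2})$. For $s\ge3$ take $q_s(D)=D\,\mathbb E|\lambda|^s$.

The event $|\lambda|=1$ has probability at most $2/N$. Otherwise $|\lambda|\le1-1/n$, and splitting at $|\lambda|=\frac12$ gives
$$\sum_{s\ge3}s|\lambda|^s\le\frac{3|\lambda|^3}{(1-|\lambda|)^2}\le12|\lambda|^3+96n^2\lambda^8.$$
Altogether,
$$\sigma\le O(n^{-1/2})+2\ell^2D/N.$$

In (a), take $\ell=\lceil L\rceil-1-n\sim L$. Then $\sigma=o(1)$, and $(\frac12-\delta-o(1))|V|L$ queries are again necessary. Since $\delta$ was arbitrary, (a) follows.

In (b), take $\delta=\frac14$ and $\ell=\lfloor c\sqrt{N/D}\rfloor$, where the constant $c\le1/10$ is small enough that $\ell+n<L$. Then $D\ell/4$ queries find the top vertex with probability at most $16c^2+o(1)<2/3$. ∎

*Proof of Theorem 2.* The upper bound is Lemma 1. For the lower bound put $r=\lfloor r^*\rfloor$ and $\Lambda=\lceil L\rceil-1$. Given a staircase $g$ of height $\Lambda-r$ on $G_r$, define
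$$f(S)=\begin{cases}(r+g(S))/\Lambda,&r\le|S|\le n-r,\\ \min\{|S|,n-|S|\}/\Lambda,&\text{otherwise.}\end{cases}$$
Outside $G_r$, an insertion or a deletion gains at least $1/\Lambda>\epsilon$. So every $\epsilon$-local optimum is a top vertex of $g$.

If $L\le n^2$, apply Lemmas 3 and 4(a) with $a=3$ and $\ell=\Lambda-r-4w$. By (1) we have $r\to\infty$, so eventually $D\ge nk$. The degree condition then holds because $nk+n^2k/4\le D^2$.

If $L>n^2$, put $w=\lceil\log_2L\rceil=o(n)$. Use (4) with a single $(D,w)$-walk from Lemma 3, with $d=2n$ and $\ell=\Lambda-r-2n$. Eventually $D\ge4w^2$, so $p_s\le4^{2-s}p_2$ for $2\le s\le w$. As $\ell\le2^w$, Lemma 2(a) applies with
$$\sigma\le Dp_2\Big(\sum_{s\ge2}s\,4^{2-s}+\ell^24^{2-w}\Big)=O(1/D).$$

In both cases (1) gives $D\sim kr^*(n-r^*)$ and $\ell\sim L-r^*$. For every fixed $\delta$, the algorithm thus needs $(\frac12-\delta-o(1))kM$ queries. ∎

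*Proof of Theorem 3.* A ball of radius $j$ has at most $(|V|+1)^j$ vertices. Querying it either yields $j$ successive improving moves or exhibits an $\epsilon$-local optimum. Hence $T(m)\le L/j+1$.

Conversely, choose a constant $a\ge j$ with $L\le|V|^{a-1}$. Apply Lemmas 3 and 4(b) to the Hamming graph, with $\ell=\lceil L\rceil-1-4w$, and take $f=g/(\lceil L\rceil-1)$. The hypotheses eventually hold, since $D\sim|V|$ and $m=o(D^{j+1})$. So $T(m)\ge(1-\delta-o(1))L/j$ for every fixed $\delta$. ∎

### E. Proof of Theorem 4

A staircase can be written into a submodular function on the sets of size $n$, but this uses only a fraction of order $1/n$ of the function's range. We therefore chain $n$ independent staircases. The top of each one reveals a hidden password, and entering that password opens the next staircase.

*Passwords.* Put $R=\lceil(2a+2)\log_k|V|\rceil$ and $b=8R$. Then $R\ge6$ and $b=O_a(\log n)$. Let the *registers* $V_0$ and $V_1$ each consist of $b$ blocks. Let $V_*$ consist of the other $n-2b$ blocks.

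A *string* in a register contains one element from each of its blocks. At most $\binom{8R}{R}k^R\le(8ek)^R\le k^{6R}$ strings differ from a given string in at most $R$ positions. A greedy choice therefore gives, in each register, $k^{2R}$ strings with pairwise symmetric differences greater than $2R$.

Since $n\le k^R$, we can form from these strings disjoint lists $\mathcal Z_1,\dots,\mathcal Z_n$ of size $k^R$, with $\mathcal Z_j$ in the register $V_{j\bmod2}$. Choose the passwords $z_j\in\mathcal Z_j$ uniformly and independently. For $S\subseteq V$, writing $t_+=\max\{t,0\}$, define
$$d_j(S)=|(S\cap V_{j\bmod2})\,\triangle\,z_j|,\qquad\beta_j(S)=(1-d_j(S)/R)_+^2,$$
$$\psi=\sum_{j=1}^nj\beta_j-\sum_{i\text{ odd},\ j\text{ even}}\min\{i,j\}\,\beta_i\beta_j.$$
At any set, at most one odd and one even index have positive $\beta$. If these are $i<j$, then
$$\psi=j\beta_j+i\beta_i(1-\beta_j),\tag{6}$$
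and missing indices contribute nothing. In particular $0\le\psi\le n$. Finally, put
$$\kappa(t)=\frac{2n}{R^2}\left(16b^2-(4b-t)_+^2\right),$$
$$\Phi(S)=\psi(S)+\kappa(|S\cap V_0|)+\kappa(|S\cap V_1|)+\kappa(|S\cap(V_0\cup V_1)|).$$

**Lemma 5.** *The function $\Phi$ is monotone and submodular on $2^V$, with values in $[0,6145n]$.*

*Proof.* The function $\kappa$ is nondecreasing and concave, with values in $[0,2048n]$. Its second difference at $t$ equals $-4n/R^2$ whenever $t+2\le4b$.

Take distinct $x,y\notin S$. On the four sets between $S$ and $S\cup\{x,y\}$ together, at most one odd and one even index have positive $\beta$. Otherwise two passwords in one register would be within distance $2(R-1)+2=2R$.

The first differences of each $\beta_j$ are at most $2/R$ in absolute value, and its second differences are at most $2/R^2$. So the second difference of $\psi$ in $x,y$ is at most $2n/R^2$ if they lie in the same register, and at most $4n/R^2$ if they lie in different registers. It is zero if either lies in $V_*$.

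If it is nonzero, each register containing $x$ or $y$ holds fewer than $b+R$ elements of $S$. As $2(b+R)+2\le4b$, one of the three $\kappa$ terms then contributes $-4n/R^2$. The others contribute at most zero. Hence $\Phi$ is submodular.

The function $\psi$ vanishes at $V$ and at each $V\setminus\{x\}$, because there $d_j\ge b-1\ge R$. So $\Phi(V)\ge\Phi(V\setminus\{x\})$. By submodularity, all marginal gains are nonnegative. ∎

*Staircases.* Call a feasible set *complete* if it has size $n$. The sets $u=S\cap V_*$, for complete $S$, form a Hamming graph with $n-2b$ positions and $k-1$ moves per position.

Put $\eta=14000\,n\epsilon$ and $\ell=\lfloor1/(8\eta)\rfloor$. We apply Lemmas 3 and 4 to this graph, with exponent $2a$ and $\delta=\frac14$. For large $n$ we have $|V|/4\le D\le|V|$, and so $\ell\le|V|^a\le D^{2a}$. For small $c$ we have $\ell\ge\max\{n_0,4w\}$ and $\eta\le1/(100R^2)$.

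We obtain independent staircases $g_1,\dots,g_n$ of height $\Lambda=\ell+4w\le2\ell$, chosen independently of the passwords. They satisfy
$$\eta(\Lambda+2b+1)\le\tfrac12.\tag{7}$$

Put $\beta_0=1$. For complete $S$, let $j\ge0$ be the largest index with $\beta_j(S)>0$, and define
$$\mu(S)=\begin{cases}(1-\beta_j)/2,&\beta_j<1,\\ \eta\big(g_{j+1}(u)+\mathbf 1[g_{j+1}(u)=\Lambda]\,(2b-d_{j+1})\big),&\beta_j=1,\ j<n,\\ 0,&\beta_j=1,\ j=n.\end{cases}$$
Set $\mu=0$ on all other sets. By (7), $0\le\mu\le\frac12$.

Let $\Gamma(S)=\min\{|S|,n\}$ if $|S|\ne n$, and $\Gamma(S)=n-\frac12+\mu(S)$ if $|S|=n$. The marginal gains of $\Gamma$ equal $1$ below size $n-1$. They lie in $[\frac12,1]$ at size $n-1$, lie in $[0,\frac12]$ at size $n$, and vanish above that. So $\Gamma$ is monotone and submodular. The same holds for our objective
$$f=\frac{\Phi+\Gamma}{7000\,n}:2^V\to[0,1].$$

**Lemma 6.** *Every $\epsilon$-local optimum of $f$ has $\beta_n=1$.*

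*Proof.* Since $\eta/(7000n)=2\epsilon$, it suffices to find a one-word move that raises $\Phi+\Gamma$ by at least $\eta$ whenever $\beta_n<1$. If $S$ is not complete, any feasible insertion gains at least $\frac12$.

On complete sets, $\Phi+\Gamma$ equals $\psi+\mu$ plus a constant. Let $j$ be as in the definition of $\mu$.

Suppose that $\beta_j<1$. Change one position to agree with $z_j$. Then $d_j$ falls by $2$, so $\beta_j$ rises by some $\gamma\ge4/R^2$. By (6), $\psi$ rises by at least $\gamma$, while $\mu$ falls by at most $\gamma/2$. The gain is at least $\gamma/2\ge\eta$.

Suppose next that $\beta_j=1$ and $j<n$. Then $\psi=j$. If $g_{j+1}(u)<\Lambda$, move $u$ up the staircase, which gains at least $\eta$.

Otherwise, change one position to agree with $z_{j+1}$. This leaves $\beta_j=1$. If $j$ is still the largest positive index, the gain is $2\eta$. If a larger index $j'$ becomes positive, then $d_{j'}\ge R-2>0$, so $\beta_{j'}<1$. The new value of $\psi+\mu$ is
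$$j'\beta_{j'}+(j+\tfrac12)(1-\beta_{j'})\ge j+\tfrac12.$$
By (7), the old value was at most $j+\frac12-\eta$. ∎

*Proof of Theorem 4.* We treat two choices of a batch size $m$ and a number of rounds $T_0$ together:
$$(m,T_0)=\left(|V|^a,\ \frac{3\ell}{8a}\right)\qquad\text{or}\qquad(m,T_0)=\left(1,\ \frac{D\ell}4\right).$$
By Lemma 4, with $j=2a$ in the first case, an algorithm with at most $T_0$ rounds finds a top vertex of a given $g_s$ with probability at most $1/10$.

Consider a deterministic algorithm with at most $nT_0/2$ rounds, including the query of its output. Since $n\ell\le1/\epsilon\le|V|^a$, it makes at most $|V|^{2a}$ queries.

Run it against a simulated oracle with a counter $s$, initially $1$. The oracle evaluates the formulas for $f$ with $\beta_i$ replaced by $0$ for all $i\ge s$. It increases the counter by one after each round that contains a complete query with $g_s(u)=\Lambda$. The simulation stops if the counter reaches $n+1$.

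An answer at counter $s$ depends only on the staircases and passwords with smaller indices, on $g_s(u)$, and on $z_s$. It depends on $z_s$ only if $g_s(u)=\Lambda$. This has two consequences.

First, the queries issued while the counter is at most $i$ are independent of $z_i$. Within the relevant register, each query is at distance less than $R$ from at most one string of $\mathcal Z_i$. So the probability that, for some $i$, one of these queries has $\beta_i>0$ is at most $n|V|^{2a}/k^R\le1/|V|$.

Second, fix all passwords and all staircases except $g_s$. The run before counter $s$ is then fixed, and the rounds at counter $s$ form a deterministic algorithm against $g_s$. The counter therefore enters and leaves $s$ within $T_0$ rounds with probability at most $1/10$. Reaching $n+1$ within $nT_0/2$ rounds requires this for at least half of the values of $s$. By Markov's inequality, that has probability at most $1/5$.

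Outside these two events, the simulated answers are the true values of $f$, and no query has $\beta_n>0$. By Lemma 6 the algorithm then fails. Its success probability is thus at most $1/5+1/|V|<2/3$.

Finally, $n\ell=\Omega(1/\epsilon)$. So $nT_0/2$ is $\Omega(1/\epsilon)$ for the first choice and $\Omega(|V|/\epsilon)$ for the second. ∎

## IV. Conclusion and Discussion

In the ranges stated above, we have determined the worst-case cost of the local optimum on which the guarantee of [1] rests. With one-word moves, scanning in random order halves the query bound of LS, and no algorithm does asymptotically better. Exchanges between positions raise the cost by a factor of order $\min\{n,1/\epsilon\}$. Polynomial batches save only a constant factor in rounds, and for small enough $\epsilon$ this remains true for monotone submodular objectives.

The hard objectives are artificial. The bounds do not limit methods that exploit further structure of trained models, or that stop as soon as the predicted label changes.

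Three questions remain. The first is whether deterministic algorithms need the full $(1-o(1))|V|/\epsilon$ queries for one-word moves. The second is the value of $Q_{\rm full}$ when $1/\epsilon$ is exponential in $n$. The third is the complexity for submodular objectives when $\epsilon$ lies above the range of Theorem 4.

## References

[1] S. Liu, N. Lu, C. Chen, and K. Tang, "Efficient combinatorial optimization for word-level adversarial textual attack," arXiv:2109.02229, 2021.

[2] M. Alzantot *et al.*, "Generating natural language adversarial examples," in *EMNLP*, 2018.

[3] Y. Zang *et al.*, "Word-level textual adversarial attacking as combinatorial optimization," in *ACL*, 2020.

[4] D. Aldous, "Minimization algorithms and random walk on the d-cube," *Ann. Probab.*, vol. 11, 1983.

[5] S. Aaronson, "Lower bounds for local search by quantum arguments," *SIAM J. Comput.*, vol. 35, 2006.

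[6] S. Zhang, "Tight bounds for randomized and quantum local search," *SIAM J. Comput.*, vol. 39, 2009.

[7] H. Dinh and A. Russell, "Quantum and randomized lower bounds for local search on vertex-transitive graphs," *Quantum Inf. Comput.*, vol. 10, 2010.

[8] S. Brânzei, D. Choo, and N. Recker, "The sharp power law of local search on expanders," in *SODA*, 2024.

[9] S. Brânzei and N. Recker, "Spectral lower bounds for local search," arXiv:2403.06248, 2024.

[10] S. Brânzei and J. Li, "The query complexity of local search and Brouwer in rounds," in *COLT*, 2022.

[11] S. Brânzei, I. Panageas, and D. Paparas, "The query complexity of local search in rounds on general graphs," arXiv:2601.13266, 2026.

[12] Y. Carmon, J. Duchi, O. Hinder, and A. Sidford, "Lower bounds for finding stationary points I," *Math. Program.*, vol. 184, 2020.

[13] M. Babaioff, S. Dobzinski, and S. Oren, "Combinatorial auctions with endowment effect," arXiv:1805.10913, 2018.

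[14] N. Buchbinder and M. Feldman, "Deterministic algorithm and faster algorithm for submodular maximization subject to a matroid constraint," arXiv:2408.03583, 2024.

[15] E. Balkanski, A. Rubinstein, and Y. Singer, "An optimal approximation for submodular maximization under a matroid constraint in the adaptive complexity model," in *STOC*, 2019.

[16] E. Balkanski and Y. Singer, "The adaptive complexity of maximizing a submodular function," in *STOC*, 2018.

[17] P. Jensen and B. Korte, "Complexity of matroid property algorithms," *SIAM J. Comput.*, vol. 11, 1982.
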